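\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{Ass}{Assumption}
\newcommand{\ba}{\mathbf a}\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}\newcommand{\bg}{\mathbf g}
\newcommand{\bn}{\mathbf n}\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}\newcommand{\bw}{\mathbf w}
\newcommand{\bz}{\mathbf z}\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\cG}{\mathcal G}\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\bf #1:}\ }

\begin{document}
\title{The Sharp Limit on Unstructured Bias\\ in Federated Gradient Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
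\maketitle

\begin{abstract}
Federated learning (FL) over heterogeneous wireless links trades bias for variance. Ul Abrar and Michelusi analyzed this trade-off for a \emph{structured} bias, in which the mean update is a fixed convex combination of the local gradients. We determine how much this restriction can leave out. Consider any time-invariant rule, however nonlinear, whose rest points are determined by the local gradients at the current model, in dimension $d\ge2$. Suppose that it has a suitably bounded rest point on isotropic quadratic problems, and at most one rest point on each $\mu$-strongly convex, $L$-smooth problem. We prove that there is a single vector $p$ of participation levels such that every rest point with gradient norms at most $G$ and gradient dissimilarity at most $\kappa\le G$ lies within $O(\kappa_p/\sqrt{\mu L}+G/L)$ of the minimizer of the $p$-weighted loss. Here $\kappa_p\in[\kappa,G]$ equals $\kappa$ under uniform participation. The constant depends neither on $d$ nor on the number $N$ of devices, and both terms are necessary when $G\le\kappa\sqrt N$. In the same range, we deduce the optimal trade-off between bias and receiver noise for normalized, continuous, memoryless over-the-air transceivers with a unique rest point, under arbitrary path losses and up to constant factors in the bias and the noise.
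\end{abstract}

\section{Introduction}
In federated learning (FL), a parameter server (PS) and $N$ devices with local losses $f_1,\dots,f_N$ seek
\begin{align}
\bw^*=\arg\min_{\bw\in\mathbb R^d}F(\bw)\triangleq\frac1N\sum_{m\in[N]}f_m(\bw).\tag{P}
\end{align}
When the uplinks have unequal path losses, giving all devices equal weight makes the update as noisy as the weakest link dictates. Ul Abrar and Michelusi \cite{AM} therefore let device $m$ participate at a fixed level $p_m$. Their over-the-air (OTA) and digital schemes minimize, on average, the re-weighted loss
\begin{align}
F_p(\bw)\triangleq\sum_{m\in[N]}p_mf_m(\bw),
\end{align}
and $p$ is tuned to balance bias against variance. They call this bias \emph{structured}, and observe that schemes with an unstructured bias lack comparable guarantees.

Structured schemes form a very small family. A device could clip or compand its gradient, or adapt its power to it, and the PS could schedule devices by gradient norm. Is the structure just a convenience of the analysis, or must every well-behaved scheme have it? We give a quantitative answer. The property that we start from is that the model at which training comes to rest should not depend on the initialization.

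\subsection{Related Works and Motivation}
Biased aggregation arises from optimized power control \cite{Cao}, update-aware scheduling \cite{Amiri}, unequal local work \cite{Wang} and clipping \cite{KHS}. The scheme of \cite{Xiang} removes the participation bias by using device memory. These works analyze particular schemes. The converse of \cite{Jha} covers general encoders on a Gaussian multiple access channel, but its devices share one objective, so that re-weighting plays no role.

On the structural side, Charles and Rush \cite{CR} show that federated averaging need not follow the gradient of any surrogate loss. The closest result to ours is that of Boudou \emph{et al.} \cite{Boudou}, who prove that only positively affine aggregation rules preserve monotonicity for all monotone inputs. We assume less in two ways. Uniqueness of the rest point does not require a monotone update, and we ask for it only at a given condition number $L/\mu$. Non-affine rules with this property exist, so the question becomes how far from affine they can be. For large networks, the answer is useful only if it does not grow with $N$.

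Exact characterizations of weighted sums are classical in mechanism design \cite{Roberts} and opinion pooling \cite{McC}. The stability of linearity goes back to Hyers \cite{Hyers}. Our independence of $N$ comes from the theorem of Kalton and Roberts on nearly additive set functions \cite{KR}; see also \cite{FFT}.

\subsection{Contributions and Organization}
We work in dimension $d\ge2$, with rules that satisfy a mild existence condition (Assumption~\ref{ass:exist}). The contributions are:
\begin{enumerate}[leftmargin=*]
\item We prove that the rest points of any such rule, within given gradient bounds, are close to the minimizers of one re-weighted loss. The distance is at most a constant times $\omega+\kappa_p/\sqrt{\mu L}+G/L$, where $\omega$ measures the non-uniqueness of rest points (Theorem~\ref{thm:main}). No continuity, symmetry or separability is assumed.
\item For $G\le\kappa\sqrt N$ and $\max_mp_m\le1/2$, we construct linearly convergent rules that attain both of the last two terms (Theorem~\ref{thm:tight}).
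\item For the admissible memoryless OTA transceivers of Sec.~\ref{sec:design}, and $G\le\kappa\sqrt N$, we find the least receiver noise compatible with a bias $\varepsilon\le\kappa/8$, up to constants in both (Theorem~\ref{thm:ota}). The design of \cite{AM} is optimal in this sense if $G=O(\kappa\sqrt{L/\mu}+\kappa^2/\varepsilon)$. Otherwise a clipped version of it is.
\end{enumerate}
Sec.~\ref{sec:model} gives the model, Sec.~\ref{sec:analysis} the structure theorem, and Sec.~\ref{sec:design} the OTA trade-off. Sec.~\ref{sec:concl} concludes. The proofs are in the appendices.

\subsection{Notation}
Vectors in $\mathbb R^d$ and $N$-tuples of them are in boldface, and $\|\cdot\|$ is the Euclidean norm. We write $[N]=\{1,\dots,N\}$, and $\mathcal P$ for the probability simplex in $\mathbb R^N$. For a tuple $\bg$, let $p\cdot\bg=\sum_mp_m\bg_m$ and $\bar\bg=\frac1N\sum_m\bg_m$. For $x\in\mathbb R^N$, $x\be$ is the tuple $(x_m\be)_m$, and $1_S\in\mathbb R^N$ is the indicator of $S$. The letters $c,C,c_1,C_1,\dots$ denote positive absolute constants; $c$ and $C$ may change between occurrences.

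\section{System Model and Wireless FL}\label{sec:model}
Fix $0<\mu\le L$ and $0<\kappa\le G$, and let $K=L/\mu$. Let $\cF(\mu,L)$ be the class of problems whose local losses are $\mu$-strongly convex and $L$-smooth. The \emph{profile} at $\bw$ is the tuple of full-batch gradients $\bg(\bw)=(\nabla f_m(\bw))_m$. The gradient bound and the dissimilarity bound of \cite{AM} define the set $\cG(G,\kappa)$ of profiles with
\begin{align*}
\max_m\|\bg_m\|\le G,\qquad\frac1N\sum_m\|\bg_m-\bar\bg\|^2\le\kappa^2 .
\end{align*}

\subsection{Aggregation Rules}
In round $t$ the PS forms a random vector $\hat\bg_t$ and sets $\bw_{t+1}=\bw_t-\eta\hat\bg_t$. Suppose that its conditional mean is a fixed function $A(\bg(\bw_t))$ of the profile. This function accounts for encoding, scheduling, fading and decoding. Both schemes of \cite{AM} have $A(\bg)=p\cdot\bg$ with $p\in\mathcal P$.

Let $\cZ=\{\bg:A(\bg)=\mathbf0\}$, and call $\bw$ a \emph{rest point} if $\bg(\bw)\in\cZ$. Our main theorem uses only $\cZ$, so a \emph{rule} will mean an arbitrary set $\cZ$ of profiles.

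\begin{Ass}\label{ass:exist}
Whenever $\max_m\|\ba_m\|\le4G$ and $\frac1N\sum_m\|\ba_m\|^2\le4\kappa^2$, the \emph{isotropic} problem $f_m(\bw)=\frac\mu2\|\bw\|^2-\ip{\ba_m}{\bw}$ has a rest point with $\mu\|\bw\|\le2\max_m\|\ba_m\|$.
\end{Ass}

We will use the following form of Brouwer's theorem: a continuous field $V$ with $\ip{V(\bz)}{\bz}\ge0$ on a sphere centered at the origin has a zero in the closed ball. It shows that Assumption~\ref{ass:exist} holds if $A$ is continuous and $A(\bg)$ is always a nonnegative combination of the $\bg_m$.

\begin{remark}
Memory, such as momentum or error feedback, also fits this definition. For an iteration $(\bw,\varsigma)\mapsto(\bw-\eta D(\bg,\varsigma),M(\bg,\varsigma))$ with internal state $\varsigma$, let $\cZ$ consist of the profiles for which some $\varsigma$ has $D(\bg,\varsigma)=\mathbf0$ and $M(\bg,\varsigma)=\varsigma$. Rules that use loss values, $\bw$ itself, or gradients at other points are not covered.
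\end{remark}

\subsection{Unstructured Bias and Spread}
The \emph{unstructured bias} of a rule relative to $p\in\mathcal P$ is
\begin{align}
U(p)\triangleq\frac1\mu\sup\{\|p\cdot\bg\|:\bg\in\cZ\cap\cG(G,\kappa)\}.
\end{align}
By strong convexity, on every problem in $\cF(\mu,L)$, each rest point with profile in $\cG(G,\kappa)$ is within $U(p)$ of the minimizer of $F_p$. Isotropic problems show that no smaller bound is valid.

The \emph{spread} $\omega$ is the supremum of $\|\bw-\bw'\|$ over all problems in $\cF(\mu,L)$ and all pairs of rest points of the same problem with profiles in $\cG(12G,2\kappa)$. The mean iteration never leaves a rest point. Hence $\omega=0$ for every rule whose mean iteration has, on each such problem, a limit independent of the initialization.

Finally, the heterogeneity seen under the weights $p$ is
\begin{align*}
\kappa_p^2\triangleq\max\Big\{\sum_mp_mx_m^2:|x_m|\le G,\ \frac1N\sum_mx_m^2\le\kappa^2\Big\}.
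\end{align*}
It satisfies $\kappa\le\kappa_p\le\min\{G,\kappa\sqrt{N\max_mp_m}\}$.

\section{Bias Analysis}\label{sec:analysis}
We now state the structure theorem and its converse. Both are proved in Appendix A.

\begin{theorem}[Upper bound]\label{thm:main}
Let $d\ge2$. For every rule satisfying Assumption~\ref{ass:exist}, there is $p\in\mathcal P$ such that
\begin{align*}
U(p)\le C\Big(\underbrace{\vphantom{\frac{G}{\sqrt L}}\omega}_{\text{spread}}+\underbrace{\frac{\kappa_p}{\sqrt{\mu L}}}_{\text{heterogeneity}}+\underbrace{\vphantom{\frac{G}{\sqrt L}}\frac GL}_{\text{largest gradient}}\Big).
\end{align*}
If $\cZ$ is invariant under permutations of the devices, one may take $p_m=1/N$, and then $\kappa_p=\kappa$.
\end{theorem}

\begin{theorem}[Tightness]\label{thm:tight}
Let $G\le\kappa\sqrt N$, and let $p\in\mathcal P$ have $\max_mp_m\le1/2$. There is a Lipschitz map $A$ satisfying Assumption~\ref{ass:exist} such that $\bw\mapsto A(\bg(\bw))$ is $(\mu/2)$-strongly monotone on every problem in $\cF(\mu,L)$, and
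\begin{align*}
\frac{B_p}{96}\le\min_{p'\in\mathcal P}U(p')\le U(p)\le\frac{B_p}3,\quad B_p\triangleq\frac{\kappa_p}{\sqrt{\mu L}}+\frac GL .
\end{align*}
In particular $\omega=0$, and the mean iteration converges linearly for small $\eta$.
\end{theorem}

The vector $p$ in Theorem~\ref{thm:main} depends on the rule and on the parameters of the class, but not on the data. Thus a rule has participation levels even if its designer never chose any. Combining the theorem with the Cauchy--Schwarz step of \cite{AM}, every rest point with profile in $\cG(G,\kappa)$ satisfies
\begin{align*}
\|\nabla F(\bw)\|\le\underbrace{\kappa\Big(N\sum_m(p_m-\tfrac1N)^2\Big)^{1/2}}_{\text{structured bias}}+\underbrace{\vphantom{\sum_m}\mu U(p)}_{\text{remainder}}.
\end{align*}
This inequality involves only the profile, so it remains valid when the rule is run on a non-convex problem. If $\omega=0$, the remainder is $O(\kappa_p/\sqrt K+G/K)$.

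\begin{remark}[Symmetric rules]
Consider a rule that satisfies Assumption~\ref{ass:exist} and treats the devices alike, such as the average of clipped gradients. If its worst-case bias exceeds a large constant times $\kappa/\sqrt{\mu L}+G/L$, then $\omega$ is at least a constant times that bias. So the final model is undetermined on the scale of the bias itself. The problems that witness this (Lemma~\ref{lem:two}) are isotropic near both rest points. Both points are therefore locally attracting, provided that the rule's rest points on isotropic problems are.
\end{remark}

\begin{remark}[Dimension]
Theorem~\ref{thm:main} is false for $d=1$. The median of three derivatives is strictly increasing in $w$, so $\omega=0$ for every $L$. Yet all permutations of $(0,0,\kappa)$ are at rest, so $U(p)\ge\kappa/(3\mu)$ for every $p$.
\end{remark}

\section{Optimal Biased OTA-FL Design}\label{sec:design}
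We use the channel of \cite{AM}. The PS receives $\mathbf y=\sum_mh_m\mathbf x_m+\mathbf n_0$, where $h_m\sim\mathcal{CN}(0,\Lambda_m)$ and $\mathbf n_0\sim\mathcal{CN}(\mathbf0,N_0\mathbf I)$ are independent, and $\|\mathbf x_m\|^2\le dE_s$. We order the devices so that the signal-to-noise ratios $\Gamma_m=\Lambda_mE_s/N_0$ satisfy $0<\Gamma_1\le\dots\le\Gamma_N$.

In a \emph{memoryless transceiver}, $\mathbf x_m$ is an arbitrary, possibly randomized, function of $\bg_m$ and of all the current channel coefficients. The PS outputs $\hat\bg=\mathrm{Re}(\mathbf y)/\alpha$, where the post-scaler $\alpha>0$ may also depend on all the channel coefficients. The noise variance term of \cite{AM} becomes $\zeta=dN_0\,\mathbb E[\alpha^{-2}]$. We call the transceiver \emph{admissible} if:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item its mean $A$ is continuous and satisfies Assumption~\ref{ass:exist};
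\item $\ip{A(\bv,\dots,\bv)}{\bv}\ge\|\bv\|^2$ whenever $\|\bv\|\le\kappa$;
\item its spread $\omega$ is zero.
\end{enumerate}
Condition (ii) fixes the scale of the update, as $\sum_mp_m=1$ does in \cite{AM}. The transceiver has \emph{bias at most} $\varepsilon$ if $\|\bar\bg\|\le\varepsilon$ on $\cZ\cap\cG(G,\kappa)$. Let $\zeta^*(\varepsilon)$ be the infimum of $\zeta$ over admissible transceivers with bias at most $\varepsilon$. For $0<\varepsilon\le\kappa$, define
\begin{align*}
R(\varepsilon)&=\min\Big\{G,\ \kappa\sqrt K+\frac{\kappa^2}\varepsilon\Big\},\\
k(\varepsilon)&=\Big\lceil N\max\Big\{\frac\varepsilon G,\frac{\varepsilon^2}{\kappa^2}\Big\}\Big\rceil,\qquad
\Psi(\varepsilon)=\frac{R(\varepsilon)^2}{N^2\,\Gamma_{k(\varepsilon)}} .
\end{align*}

\begin{theorem}[Bias--noise trade-off]\label{thm:ota}
Let $d\ge2$, $G\le\kappa\sqrt N$ and $0<\varepsilon\le\kappa/8$. Then
\begin{align*}
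c\,\Psi(8\varepsilon)\le\zeta^*(\varepsilon)\le C\,\Psi(\varepsilon/8).
\end{align*}
The upper bound is attained with only local instantaneous channel knowledge. If (iii) is dropped, the same bounds hold with the term $\kappa\sqrt K$ deleted from $R$.
\end{theorem}

The design behind the upper bound silences the $k(\varepsilon/8)-1$ weakest devices. The others clip their gradients at a level of order $R(\varepsilon)$ and send them by the truncated channel inversion of \cite{AM}, with equal participation. If $G=O(\kappa\sqrt K+\kappa^2/\varepsilon)$, the level can be taken to be $12G$, where clipping is inactive on $\cG(12G,2\kappa)$. In that regime, nonlinear encoders and global channel knowledge improve on the structured design by constants only. For larger $G$, clipping replaces $G$ by $\kappa\sqrt K+\kappa^2/\varepsilon$, and no admissible encoder does better. By the last part of the theorem, uniqueness of the rest point raises $\Psi$ by a factor that can be as large as order $K$.

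\section{Conclusion}\label{sec:concl}
In dimension at least two, a gradient aggregation rule that satisfies Assumption~\ref{ass:exist} and has unique rest points minimizes a fixed re-weighted loss up to an error of order $\kappa_p/\sqrt{\mu L}+G/L$. This yields a converse to the bias--noise trade-off of \cite{AM} for admissible memoryless transceivers. The results are order-wise, and the constant that our proof gives in Theorem~\ref{thm:main} is too large for numerical design. Theorem~\ref{thm:ota} concerns receiver noise only. It does not cover transceivers with memory or with gradient-dependent post-scaling, such as that of \cite{Xiang}.

\appendices
\section*{Appendix A}
We first prove a proposition that gives both Theorem~\ref{thm:main} and the converse in Theorem~\ref{thm:ota}. The lemmas that it uses are in Appendix B.

Fix a nonempty set $W\subseteq[N]$ and $0<G_0\le2G$. Let $B$ be the set of $x\in\mathbb R^N$ supported on $W$ with
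\begin{align}
\max_m|x_m|\le G_0,\qquad\frac1N\sum_mx_m^2\le\kappa^2.\label{eq:body}
\end{align}
This set is convex, and it is closed under decreasing the absolute values of coordinates. For a tuple, $\ba\in rB$ means $(\|\ba_m\|)_m\in rB$. Put $v_p=\max_{x\in B}(\sum_mp_mx_m^2)^{1/2}$. For $r\in[1,2]$, define
\begin{align*}
\cS_r&=\{(\ba,\bz):\ba\in rB,\ \|\bz\|\le4G_0,\ (\bz-\ba_m)_m\in\cZ\},\\
E(r)&=\min_{p\in\mathcal P}\ \sup_{(\ba,\bz)\in\cS_r}\|\bz-p\cdot\ba\| .
\end{align*}
Here $\bz/\mu$ is a rest point of the isotropic problem with data $\ba$. By Assumption~\ref{ass:exist}, every $\ba\in rB$ occurs in a pair of $\cS_r$, and $(\mathbf0,\mathbf0)\in\cS_r$. All the profiles $(\bz-\ba_m)_m$ lie in $\cG(12G,2\kappa)$. The function $E$ is nondecreasing and at most $6G_0$.

\begin{proposition}\label{prop}
Let $d\ge2$ and let Assumption~\ref{ass:exist} hold. For every minimizer $p^*$ in the definition of $E(1)$,
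\begin{align*}
E(1)\le C_1\tau,\qquad\tau\triangleq\mu\omega+\frac{v_{p^*}}{\sqrt K}+\frac{G_0}K .
\end{align*}
\end{proposition}
\begin{proof}
Lemmas~\ref{lem:order} and \ref{lem:affine} give a constant $C_2\ge1$ such that, for $1\le r<r'\le2$ and $0<\theta\le1/2$,
\begin{align*}
E(r)\le C_2\theta E(r')+\frac{C_2\tau}{\theta(r'-r)} .
\end{align*}
We absorb the first term by the iteration used for interior estimates \cite{Giaq}. Take $\theta=1/(4C_2)$ and $r_j=2-2^{-j}$. Then $E(r_j)\le E(r_{j+1})/4+8C_2^22^j\tau$. Since $E$ is bounded, $E(1)\le\sum_{j\ge0}4^{-j}\,8C_2^22^j\tau=16C_2^2\tau$.
\end{proof}

\noindent\textit{Proof of Theorem~\ref{thm:main}:}
Take $W=[N]$ and $G_0=2G$, so that $v_p\le2\kappa_p$. For $\bg\in\cZ\cap\cG(G,\kappa)$, put $\bz=\bar\bg$ and $\ba_m=\bar\bg-\bg_m$. Then $(\ba,\bz)\in\cS_1$ and $\bz-p^*\cdot\ba=p^*\cdot\bg$. Hence $\mu U(p^*)\le E(1)$, and Proposition~\ref{prop} gives the bound. If $\cZ$ is permutation invariant, the function minimized in $E(1)$ is convex and permutation invariant, so the uniform vector is a minimizer.\qed

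\medskip
\noindent\textit{Proof of Theorem~\ref{thm:tight}:}
Fix a unit vector $\be$, and set $A(\bg)=p\cdot\bg+\frac16S(\bg)\be$, where $S$ is the seminorm
\begin{align*}
S(\bg)=\frac{(\sum_mp_m\|\bg_m-p\cdot\bg\|^2)^{1/2}}{\sqrt K}+\frac{\max_m\|\bg_m-p\cdot\bg\|}K .
\end{align*}
The isotropic problem rests at $\mu\bw=p\cdot\ba-S(\ba)\be/6$. Since $S(\ba)\le3\max_m\|\ba_m\|$, Assumption~\ref{ass:exist} holds.

\step{Strong monotonicity}
Let $\bD=\bw-\bw'$, $\bu=\bg(\bw)-\bg(\bw')$ and $Q=\ip{p\cdot\bu}{\bD}\ge\mu\|\bD\|^2$. Co-coercivity gives $\sum_mp_m\|\bu_m\|^2\le LQ$, and smoothness gives $\|\bu_m-p\cdot\bu\|\le2L\|\bD\|$. So $S(\bu)\|\bD\|\le3Q$, and
\begin{align*}
\ip{A(\bg(\bw))-A(\bg(\bw'))}{\bD}\ge Q-\tfrac16S(\bu)\|\bD\|\ge\tfrac\mu2\|\bD\|^2 .
\end{align*}

\step{Bounding $U$}
On $\cZ\cap\cG(G,\kappa)$ we have $\|p\cdot\bg\|=S(\bg)/6\le(2\kappa_p/\sqrt K+2G/K)/6$, so $U(p)\le B_p/3$.

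For the lower bound, let $x$ be feasible in the definition of $\kappa_p$, and write $S_x=S(x\be)\le3G$. The two profiles
\begin{align*}
\bg_m^\pm=\big(\pm\tfrac14(x_m-p\cdot x)-\tfrac1{24}S_x\big)\be
\end{align*}
lie in $\cZ\cap\cG(G,\kappa)$. For every $p'\in\mathcal P$ we have $p'\cdot\bg^++p'\cdot\bg^-=-S_x\be/12$, so $\mu U(p')\ge S_x/24$.

First, give independent random signs to the coordinates of a maximizer for $\kappa_p$. The expectation of $\sum_mp_m(x_m-p\cdot x)^2$ is $\sum_mp_m(1-p_m)x_m^2\ge\kappa_p^2/2$. So some choice of signs has $S_x\ge\kappa_p/(2\sqrt K)$. Second, $x=G1_{\{1\}}$ is feasible because $G\le\kappa\sqrt N$, and it has $S_x\ge G/(2K)$. The better of these two choices gives $S_x\ge\mu B_p/4$.\qed

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:ota}:}
We begin with the lower bound. Let $k=k(8\varepsilon)$, $\beta=k/N$, $W=[k]$ and $b=\sqrt{\Gamma_k\zeta}$, and fix a unit vector $\be$. It suffices to show that $Nb\ge cR(\varepsilon)$.

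\step{Influence of weak devices}
The mean has the form $A(\bg)=\sum_m\psi_m(\bg_m)$. By the energy constraint and Cauchy--Schwarz,
\begin{align*}
\|\psi_m(\bg_m)\|\le\sqrt{dE_s}\,\mathbb E[|h_m|/\alpha]\le\sqrt{\Gamma_m\zeta}.
\end{align*}
If $\ba$ is supported on $J\subseteq W$, then $A((\bz-\ba_m)_m)$ differs from $A(\bz,\dots,\bz)$ by at most $2|J|b$. Condition (ii) and Brouwer's theorem on the sphere of radius $2|J|b$ give the following fact.

$(\ast)$ \emph{If $2|J|b\le\kappa$, there is $\bz$ with $(\bz-\ba_m)_m\in\cZ$ and $\|\bz\|\le2|J|b$.}

\step{The term $\kappa^2/\varepsilon$}
Let $R_1=\min\{G/3,\kappa/\sqrt\beta\}$. By the definition of $k$, we have $2\varepsilon<\beta R_1\le\kappa$. Suppose that $2kb\le\beta R_1/2$. Applying $(\ast)$ to $\ba=R_11_W\be$ gives a profile in $\cZ\cap\cG(G,\kappa)$ whose mean $\bz-\beta R_1\be$ has norm at least $\beta R_1/2>\varepsilon$. This contradicts the bias bound, so $Nb>R_1/4$.

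Moreover, $\beta\le2\max\{1/N,8\varepsilon/G,64\varepsilon^2/\kappa^2\}$. Since $\kappa\sqrt N\ge G$ and $\kappa\sqrt{G/\varepsilon}\ge\min\{G,\kappa^2/\varepsilon\}$, we get $R_1\ge c\min\{G,\kappa^2/\varepsilon\}$. This step has not used (iii).

\step{The term $\kappa\sqrt K$}
Let $R_2=\min\{G/3,c_1\kappa\sqrt K\}$ with $c_1^{-2}=32(C_1^2+C_1)$. If $R_2\le R_1$, the previous step suffices. So assume $R_2>R_1$, which forces $R_1=\kappa/\sqrt\beta$. The integer $j=\lfloor N\kappa^2/R_2^2\rfloor$ satisfies
\begin{align}
1\le j\le k\frac{R_1^2}{R_2^2},\qquad\frac jN\ge\frac{\kappa^2}{2R_2^2}\ge\frac{16(C_1^2+C_1)}K.\label{eq:j}
\end{align}
Apply Proposition~\ref{prop} with this $W$ and $G_0=R_2$, and write $p=p^*$ and $E=E(1)$. Let $J$ consist of the $j$ devices in $W$ with the largest $p_m$, and let $\pi=\sum_{m\in J}p_m$. Since $N\kappa^2\le2jR_2^2$, we have $v_p^2\le2\pi R_2^2$. As $\omega=0$,
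\begin{align}
\frac E{R_2}\le C_1\sqrt{\frac{2\pi}K}+\frac{C_1}K\le\frac\pi2+\frac{C_1^2+C_1}{K}\le\frac\pi2+\frac j{16N}.\label{eq:E}
\end{align}

For $\ba=R_11_W\be\in B$, Assumption~\ref{ass:exist} gives a pair $(\ba,\bz)\in\cS_1$ with $\|\bz\|\le2R_1$. Its profile lies in $\cG(G,\kappa)$, so $\|\bz-\beta R_1\be\|\le\varepsilon<\beta R_1/2$. Therefore $\sum_{m\in W}p_m\ge\beta/2-E/R_1$. By \eqref{eq:j},
\begin{align*}
\pi\ge\frac jk\Big(\frac\beta2-\frac E{R_1}\Big)\ge\frac j{2N}-\frac E{R_2}.
\end{align*}
Together with \eqref{eq:E}, this gives $\pi\ge j/(4N)$, and then $\pi R_2-E\ge R_2j/(16N)$.

Now take $\ba=R_21_J\be\in B$. If $2jb\le\kappa$, then $(\ast)$ gives a pair $(\ba,\bz)$, which is in $\cS_1$ because $\|\bz\|\le\kappa<R_2$. Hence $2jb\ge\|\bz\|\ge\pi R_2-E$. If $2jb>\kappa$, then $2jb>R_2\sqrt{j/N}\ge R_2j/N$. In both cases $Nb\ge R_2/32$. The lower bound follows, since $\max\{R_1,R_2\}\ge cR(\varepsilon)$.

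\step{The design}
For the upper bound, let $k=k(\varepsilon/8)$. The active devices are $k,\dots,N$, and their number is $n\ge N/2$. Set
\begin{align*}
\lambda=\min\{12G,\ 60(\kappa\sqrt K+\kappa^2/\varepsilon)\},
\end{align*}
$q(\bv)=\lambda/\max\{\lambda,\|\bv\|\}$ and $\mathrm{clip}(\bv)=q(\bv)\bv$. An active device sends $\gamma_m\mathrm{clip}(\bg_m)/h_m$ if $|h_m|\ge\gamma_m\lambda/\sqrt{dE_s}$, and is silent otherwise. Its mean gain $\gamma_m\exp(-\gamma_m^2\lambda^2/(d\Lambda_mE_s))$ takes every positive value up to $(d\Lambda_mE_s/(2\mathrm e\lambda^2))^{1/2}$. Give each active device the gain $(d\Lambda_kE_s/(2\mathrm e\lambda^2))^{1/2}$, and let $\alpha$ be $n$ times this gain. Then
\begin{align*}
A(\bg)=\frac1n\sum_{m\ge k}\mathrm{clip}(\bg_m),\qquad\zeta=\frac{2\mathrm e\lambda^2}{n^2\Gamma_k}\le C\Psi(\varepsilon/8).
\end{align*}
Condition (i) holds because $A$ is a continuous nonnegative combination of the gradients, and (ii) holds because $\lambda\ge\kappa$.

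\step{Uniqueness}
Let $\tilde\bg$ be the mean gradient of the active devices. If $\lambda=12G$, then $A(\bg)=\tilde\bg$ on $\cG(12G,2\kappa)$, and (iii) follows. Otherwise $\lambda\ge60\kappa\sqrt K$. On $\cG(12G,2\kappa)$ we have $\frac1n\sum_{m\ge k}\|\bg_m-\tilde\bg\|^2\le9\kappa^2$. Also $|q(\bu)-q(\bv)|\,\|\bu\|\le q(\bv)\|\bu-\bv\|$, so $\|\mathrm{clip}(\bu)-\mathrm{clip}(\bv)\|\le2q(\bv)\|\bu-\bv\|$. Hence
\begin{align}
A(\bg)=q(\tilde\bg)(\tilde\bg+\mathbf r),\qquad\|\mathbf r\|\le6\kappa.\label{eq:clip}
\end{align}
In particular, $\|\tilde\bg\|\le6\kappa\le\lambda/2$ at rest.

Let $\bw'$ be a rest point and $\bw$ any point, with profiles $\bg',\bg\in\cG(12G,2\kappa)$, and let $\bD=\bw-\bw'$. We claim that
\begin{align}
\ip{A(\bg)}{\bD}\ge\tfrac\mu2\,q(\tilde\bg)\|\bD\|^2,\label{eq:drift}
\end{align}
which implies (iii). Suppose first that $\|\tilde\bg\|\le\lambda/2$. By Chebyshev's inequality, at most a fraction $72\kappa^2/\lambda^2\le1/(50K)$ of the active devices clip at $\bw$ or at $\bw'$. For these devices, $\ip{\mathrm{clip}(\bg_m)-\mathrm{clip}(\bg_m')}{\bD}\ge-L\|\bD\|^2$, since clipping is nonexpansive. For the others this inner product is at least $\mu\|\bD\|^2$. Averaging gives \eqref{eq:drift}.

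Suppose next that $\|\tilde\bg\|>\lambda/2$, so that $\|\tilde\bg-\tilde\bg'\|\ge24\kappa\sqrt K$. Strong convexity and co-coercivity give
\begin{align*}
\ip{\tilde\bg-\tilde\bg'}{\bD}\ge\|\tilde\bg-\tilde\bg'\|\,\|\bD\|/\sqrt K\ge24\kappa\|\bD\| .
\end{align*}
Since $\|\tilde\bg'+\mathbf r\|\le12\kappa$, we get $\ip{\tilde\bg+\mathbf r}{\bD}\ge\frac12\ip{\tilde\bg-\tilde\bg'}{\bD}$. Now \eqref{eq:drift} follows from \eqref{eq:clip} and strong convexity.

\step{Bias}
Let $\bg\in\cZ\cap\cG(G,\kappa)$. If $\lambda=12G$, then $\tilde\bg=\mathbf0$. Otherwise \eqref{eq:clip} gives $\|\tilde\bg\|\le\lambda/2$, and the usual clipping estimate (cf.~\cite{KHS}) gives
\begin{align*}
\|\tilde\bg\|=\|\tilde\bg-A(\bg)\|\le\frac1n\sum_{m\ge k}\Big(\|\bg_m-\tilde\bg\|-\frac\lambda2\Big)_+\le\frac{9\kappa^2}{2\lambda}\le\frac\varepsilon2 .
\end{align*}
With $\beta'=(k-1)/N$, the definition of $k$ gives
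\begin{align*}
\|\bar\bg-\tilde\bg\|=\frac1n\Big\|\sum_{m<k}(\bg_m-\bar\bg)\Big\|\le2\min\{2G\beta',\kappa\sqrt{\beta'}\}\le\frac\varepsilon2 .
\end{align*}
So the bias is at most $\varepsilon$. The term $\kappa\sqrt K$ in $\lambda$ was needed only for \eqref{eq:drift}, and it can be deleted if (iii) is not required.\qed

\section*{Appendix B: Auxiliary Results}
We keep the notation and hypotheses of Proposition~\ref{prop}. The first lemma rests on a two-point case of smooth strongly convex interpolation \cite{THG}.

\begin{lemma}[Two rest points]\label{lem:two}
Let $\bg,\bg'\in\cZ\cap\cG(12G,2\kappa)$ and $\bu=\bg-\bg'$. For every unit vector $\be$ and every $\delta>\mu\omega$,
\begin{align*}
\min_m\Big\{\ip{\be}{\bu_m}-\frac{\|\bu_m\|^2}{K\delta}\Big\}\le\delta .
\end{align*}
\end{lemma}
\begin{proof}
Suppose not, and put $\bv_m=\bu_m-\delta\be$. Then $\ip{\be}{\bv_m}>0$ for every $m$, and
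\begin{align*}
\|\bv_m\|^2+\delta\ip{\be}{\bv_m}=\|\bu_m\|^2-\delta\ip{\be}{\bu_m}<K\delta\ip{\be}{\bv_m}.
\end{align*}
So $l_m=\delta\ip{\be}{\bv_m}/\mu$ satisfies $1/l_m<(L-\mu)/\|\bv_m\|^2$. We can therefore choose a smooth $\rho_m:\mathbb R\to\mathbb R$ with $0\le\rho_m''\le(L-\mu)/\|\bv_m\|^2$, with $\rho_m'=0$ near $0$ and $\rho_m'=1$ near $l_m$. The losses
\begin{align*}
f_m(\bw)=\tfrac\mu2\|\bw\|^2+\ip{\bg_m'}{\bw}+\rho_m(\ip{\bv_m}{\bw})
\end{align*}
form a problem in $\cF(\mu,L)$. Its profile is $\bg'$ at $\mathbf0$ and $\bg$ at $\delta\be/\mu$. These are rest points at distance $\delta/\mu>\omega$, a contradiction.
\end{proof}

Bounding the quadratic term in Lemma~\ref{lem:two} by its maximum over the devices would cost $G_0/\sqrt K$. The next lemma replaces that maximum by a weighted average, by passing through two auxiliary problems.

\begin{lemma}[Order preservation]\label{lem:order}
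Let $1\le r<r'\le2$ and $0<\theta\le1/2$. For all $(\ba,\bz),(\ba',\bz')\in\cS_r$ and every unit vector $\be$,
\begin{align}
\ip{\be}{\bz-\bz'}\le\max_m\ip{\be}{\ba_m-\ba_m'}+s,\label{eq:order}
\end{align}
where $s=C\big(\theta E(r')+\tau/(\theta(r'-r))\big)$.
\end{lemma}
\begin{proof}
Write $E=E(r')$, let $p$ attain it, and set
\begin{align*}
\rho=r'-r,\qquad\delta=\frac{256\,\tau}{\theta\rho},\qquad\varkappa=\frac4{K\delta}.
\end{align*}
Then $\delta>\mu\omega$, $\varkappa G_0\le\theta\rho/64$ and $\varkappa v_{p^*}^2\le\delta$.

\step{Comparing $p$ with $p^*$}
For $x\in B$, the vector $y=(x_m^2/G_0)_m$ is in $B$. Take a pair $(y\be,\bz)\in\cS_1$. Both $(p\cdot y)\be$ and $(p^*\cdot y)\be$ are within $E$ of $\bz$. Hence $v_p^2\le v_{p^*}^2+2G_0E$. Using also $E\le6G_0$, we obtain
\begin{align}
\varkappa(v_p^2+E^2)\le C(\delta+\theta E).\label{eq:small}
\end{align}

\step{One comparison}
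Take any two pairs in $\cS_{r'}$, with difference $(\bb,\bD)$. Then $\bb\in4B$, and
\begin{align}
\|\bD\|\le\|p\cdot\bb\|+2E\le4v_p+2E.\label{eq:diff}
\end{align}
Let $1\le\|\bn\|\le2$. Apply Lemma~\ref{lem:two} in the direction $\bn/\|\bn\|$, with $\bu_m=\bD-\bb_m$ and $\|\bu_m\|^2\le2\|\bD\|^2+2\|\bb_m\|^2$. By \eqref{eq:small} and \eqref{eq:diff},
\begin{align}
\ip{\bn}{\bD}\le\max_m\{\ip{\bn}{\bb_m}+\varkappa\|\bb_m\|^2\}+s_0,\label{eq:one}
\end{align}
where $s_0=C(\delta+\theta E)$.

\step{Three comparisons}
Return to the two pairs in the statement. Let $\bb=\ba-\ba'$ and $t_m=4\varkappa\|\bb_m\|^2$. Since $\|\bb_m\|\le4G_0$, we have $\varkappa\|\bb_m\|\le\theta\rho/16$. Therefore
\begin{align}
t_m\le\tfrac14\theta\rho\|\bb_m\|,\qquad2\varkappa t_m\le\theta^2.\label{eq:t}
\end{align}
In particular $t/\theta\in\rho B$. Choose a unit vector $\be'\perp\be$. The tuples
\begin{align*}
\ba^1=\ba'+t\be,\qquad\ba^2=\ba'+(t/\theta)\be'
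\end{align*}
lie in $r'B$, so there are pairs $(\ba^1,\bz^1),(\ba^2,\bz^2)\in\cS_{r'}$. Three applications of \eqref{eq:one} give
\begin{align*}
\ip{\be}{\bz-\bz^1}&\le\max_m\ip{\be}{\bb_m}+s_0,\\
\ip{\be+2\theta\be'}{\bz^1-\bz^2}&\le s_0,\\
\ip{\be-\theta\be'}{\bz^2-\bz'}&\le s_0 .
\end{align*}
In the first, we used $\varkappa\|\bb_m-t_m\be\|^2\le t_m$. In the other two, the linear term in \eqref{eq:one} equals $-t_m$, and the quadratic term is at most $2\varkappa t_m^2/\theta^2\le t_m$ by \eqref{eq:t}.

By \eqref{eq:diff}, both $\|\bz^1-\bz^2\|$ and $\|\bz^2-\bz'\|$ are at most $2(p\cdot t)/\theta+2E$. Adding the three inequalities gives
\begin{align*}
\ip{\be}{\bz-\bz'}\le\max_m\ip{\be}{\bb_m}+3s_0+6\,p\cdot t+6\theta E .
\end{align*}
Finally, $p\cdot t\le64\varkappa v_p^2\le C(\delta+\theta E)$ by \eqref{eq:small}.
\end{proof}

We next use the Kalton--Roberts theorem \cite{KR}: \emph{if a real function $f$ on the subsets of a finite set has $f(\emptyset)=0$ and $|f(I\cup J)-f(I)-f(J)|\le\epsilon$ for all disjoint $I,J$, then $f$ is uniformly within $45\epsilon$ of an additive set function.} Its transfer to cubes and to their linear images follows \cite{KR,BK}. The fact that $B$ is comparable to such an image is related to the inequalities of \cite{JS}. We give all of these steps.

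\begin{lemma}[Nearly affine functions]\label{lem:KR}
Let $B$ have the form \eqref{eq:body}, with any positive $G_0$ and $\kappa$. Let $h:B\to\mathbb R$ be bounded, with $h(0)=0$ and
\begin{align*}
\big|h(\tfrac{x+y}2)-\tfrac12(h(x)+h(y))\big|\le s\quad\text{for all }x,y\in B.
\end{align*}
Then $|h-\ell|\le3000s$ on $B$ for some linear function $\ell$.
\end{lemma}
\begin{proof}
We first treat cubes, and then reduce to them.

\step{Cubes}
Let $h_0$ be bounded on $[-1,1]^\Omega$, with $\Omega$ finite, and satisfy the same midpoint inequality. Let $y_I$ be the vertex that equals $1$ exactly on $I$. For disjoint $I,J$ we have $y_I+y_J=y_{I\cup J}+y_\emptyset$. So $f(I)=h_0(y_I)-h_0(y_\emptyset)$ satisfies the hypothesis of Kalton and Roberts with $\epsilon=4s$. Thus $h_0$ is within $180s$ of an affine function on the vertices. Let $M<\infty$ be the supremum of the error over the whole cube. Every point of the cube is the midpoint of a vertex and another point of the cube. Hence $M\le s+(180s+M)/2$, that is, $M\le182s$.

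\step{An image of a cube inside $B$}
We may assume $G_0\le\kappa\sqrt N$, since lowering $G_0$ to this value does not change $B$. Put $\nu=G_0^2/(N\kappa^2)\le1$. Let $\sigma_m$, $m\in W$, be independent, equal to $\pm1$ with probability $\nu/2$ each and to $0$ otherwise. With $\Omega=\{-1,0,1\}^W$, define a linear map $T:\mathbb R^\Omega\to\mathbb R^W$ by
\begin{align*}
(T\xi)_m=\frac{G_0}\nu\,\mathbb E[\xi(\sigma)\sigma_m],
\end{align*}
and let $Y=T([-1,1]^\Omega)$. For $\xi$ in the cube, $|(T\xi)_m|\le G_0$, and Bessel's inequality gives $\sum_m(T\xi)_m^2\le G_0^2/\nu=N\kappa^2$. So $Y\subseteq B$.

Conversely, let $x\in B$, $t=x/G_0$ and $\xi(\sigma)=\sin(\sum_mt_m\sigma_m)$. By independence,
\begin{align*}
(T\xi)_m=G_0\sin(t_m)\prod_{l\ne m}\big(1-\nu(1-\cos t_l)\big).
\end{align*}
The product is at least $1-\frac\nu2\sum_lt_l^2\ge\frac12$, and $|\sin t_m|\ge|t_m|/2$. So $|(T\xi)_m|\ge|x_m|/4$ for every $m$. The set $Y$ is convex and invariant under sign changes of coordinates, so it contains $x/4$.

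\step{Transfer to $B$}
Apply the first step to $h\circ T$. Since $h(0)=0$, we get a linear $\ell_0$ with $|h\circ T-\ell_0|\le364s$ on the cube. In particular, $|\ell_0|\le364s$ on the part of the cube in $\ker T$. By the Hahn--Banach theorem, some linear $\ell_1$ agrees with $\ell_0$ on $\ker T$ and has $|\ell_1|\le364s$ on the cube. Then $\ell_0-\ell_1=\ell\circ T$ for a linear $\ell$, and $|h-\ell|\le728s$ on $Y$. For $x\in B$, two uses of the midpoint inequality with $y=0$ give $|h(x)-4h(x/4)|\le6s$. Hence $|h(x)-\ell(x)|\le(4\cdot728+6)s$.
\end{proof}

\begin{lemma}[From order to weights]\label{lem:affine}
If \eqref{eq:order} holds for all pairs in $\cS_r$ and all unit vectors $\be$, then $E(r)\le Cs$.
\end{lemma}
\begin{proof}
For each $\ba\in rB$, choose $\varphi(\ba)$ with $(\ba,\varphi(\ba))\in\cS_r$, taking $\varphi(\mathbf0)=\mathbf0$. By \eqref{eq:order}, any other choice is within $s$ of $\varphi(\ba)$. Write $\approx$ for equality up to an absolute multiple of $s$. Applying \eqref{eq:order} in two opposite directions shows that, for $\|\bn\|\le2$,
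\begin{align}
\ip{\bn}{\ba_m}=\ip{\bn}{\ba_m'}\ \forall m\ \Longrightarrow\ \ip{\bn}{\varphi(\ba)}\approx\ip{\bn}{\varphi(\ba')}.\label{eq:proj}
\end{align}
For a unit vector $\be$ and $x\in rB$, let $h_\be(x)=\ip{\be}{\varphi(x\be)}$. Comparing $x\be$ with $\mathbf0$ in the directions orthogonal to $\be$ gives
\begin{align}
\|\varphi(x\be)-h_\be(x)\be\|\le s.\label{eq:par}
\end{align}

\step{One direction}
Fix orthonormal vectors $\be,\be'$. For $x,y\in rB$, let $\ba=\frac{x+y}2\be+\frac{x-y}2\be'$. Then $\|\ba_m\|^2=(x_m^2+y_m^2)/2$, so $\ba\in rB$. This tuple has the same inner products as $\frac{x+y}2\be$ with $\be$, as $x\be$ with $\be+\be'$, and as $y\be$ with $\be-\be'$. By \eqref{eq:proj} and \eqref{eq:par},
\begin{align*}
2h_\be(\tfrac{x+y}2)&\approx\ip{\be+\be'}{\varphi(\ba)}+\ip{\be-\be'}{\varphi(\ba)}\\
&\approx h_\be(x)+h_\be(y).
\end{align*}
Lemma~\ref{lem:KR}, applied to $rB$, gives a linear $\ell$ with $h_\be\approx\ell$. By \eqref{eq:order} with $\ba'=\mathbf0$, we also have $h_\be(x)\le\max_mx_m+s$. The minimax theorem now yields
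\begin{align*}
\min_{p\in\mathcal P}\max_{x\in rB}\{\ell(x)-p\cdot x\}=\max_{x\in rB}\{\ell(x)-\max_mx_m\}\le Cs .
\end{align*}
Since $rB$ is symmetric, a minimizing $p$ satisfies $h_\be(x)\approx p\cdot x$ on $rB$.

\step{All directions}
Let $\bn$ be a unit vector with $\ip{\bn}{\be}\ge0$. The tuples $x\bn$ and $x\be$ have the same inner products with $\bn+\be$. So \eqref{eq:proj} and \eqref{eq:par} give $(1+\ip{\bn}{\be})(h_\bn(x)-h_\be(x))\approx0$, and hence $h_\bn(x)\approx p\cdot x$. For any $\ba\in rB$, the vector $x=(\ip{\bn}{\ba_m})_m$ lies in $rB$, and
\begin{align*}
\ip{\bn}{\varphi(\ba)}\approx h_\bn(x)\approx\ip{\bn}{p\cdot\ba}.
\end{align*}
Every unit vector or its negative qualifies as $\bn$. Therefore $\|\varphi(\ba)-p\cdot\ba\|\le Cs$.
\end{proof}

\end{document}
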